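# Certified parameter adaptation and stopping for convex regularization at a cost governed by the modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many applications of a linear operator and its adjoint are needed to carry out the discrepancy principle with a convex penalty. We work in Hilbert spaces, with a known noise level $\delta$ and a known bound on the operator norm. The penalty dominates a power of the norm, and exact projections onto its sublevel sets are available.

For even penalties with a doubling property, we construct an order optimal method that stops by itself. If the modulus of continuity is $O(\delta^\theta)$ with $0<\theta<1$, it uses $O(\delta^{\theta-1})$ operator applications. It needs neither $\theta$, nor the stability constant, nor the size of the solution. For $\ell^p$-penalties with polynomial weights, $1\le p\le2$, and $\theta$ above an explicit threshold, no deterministic algorithm has a smaller worst-case order of cost, even if it is given these quantities.

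A second rule requires neither evenness nor doubling. It adapts to the modulus of continuity at the individual solution, at the price of a factor $\log\log(1/\delta)$. Both rules rest on a new way of computing guaranteed lower bounds for the exact discrepancy.

AMS classification scheme numbers: 65J20, 65J22, 65Y20, 90C25.

Keywords: discrepancy principle, convex regularization, modulus of continuity, accuracy certificates, stopping rules, complexity.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, and suppose that $x^\dagger$ is to be recovered from data with $\|Ax^\dagger-y^\delta\|\le\delta$. Variational regularization with a convex penalty $\phi$ minimizes
$$T_\alpha=F+\alpha\phi,\qquad F(x)=\tfrac12\|Ax-y^\delta\|^2 .$$
Morozov's principle selects $\alpha$ so that the residual of a minimizer $x$ lies between $\delta$ and $\tau\delta$, where $\tau>1$. This implies
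$$\phi(x)\le\phi(x^\dagger),\qquad \|Ax-y^\delta\|\le\tau\delta. \tag{1}$$
For even $\phi$, these inequalities bound the error by a multiple of $M(\delta,\phi(x^\dagger))$, where
$$M(t,\rho)=\sup\{\|h\|:\ \phi(h)\le\rho,\ \|Ah\|\le t\} \tag{2}$$
is the modulus of continuity. No method has a worst-case error below $M(\delta,\rho)$ on $\{\phi\le\rho\}$.

Exact minimizers are not available in practice. Bredies and Zhariy [1] enclosed the exact discrepancy between computable bounds built from a primal-dual gap. They obtained a rule that adapts $\alpha$ during the minimization, terminates, and remains order optimal. They gave no bound on the total work as $\delta\to0$, and reported large iteration counts for small noise.

We show that the quantity which governs the error also governs the work. Under Assumptions 2.1 and 2.2 below, and for $0<\theta<1$, we prove the following.

* Let $\phi$ be even with $\phi(2x)\le Q\phi(x)$. If $M(t,\phi(x^\dagger))=O(t^\theta)$, our first rule stops after $O(\delta^{\theta-1})$ applications of $A$ and $A^*$, with error $O(\delta^\theta)$.
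* Without these two conditions on $\phi$, a second rule returns a point satisfying (1). Its cost depends on the local modulus
$$\omega(t)=\sup\{\|x-x^\dagger\|:\ \phi(x)\le\phi(x^\dagger),\ \|A(x-x^\dagger)\|\le t\}. \tag{3}$$
If $\omega(t)=O(t^\theta)$, the error is $O(\delta^\theta)$ and the cost is $O(\delta^{\theta-1}\log\log(1/\delta))$.
* For polynomially weighted $\ell^p$-penalties, $1\le p\le2$, and the range of $\theta$ in Theorem 6.1, the order $\delta^{\theta-1}$ is optimal among deterministic algorithms.

Neither rule uses information about $M$, $\omega$ or $\phi(x^\dagger)$.

Let us place these results in the literature. For $\phi=\|\cdot\|^2$ and Hölder source conditions, conjugate gradients reach the error $\delta^\theta$ in $O(\delta^{\theta-1})$ steps [2], and matching lower bounds are known [3]. Iterative methods for convex penalties are analyzed in [4–6]. Typical counts under a range condition are $\delta^{-1}$, or $\delta^{-1/2}$ with acceleration and strong convexity. Restarted methods exploit growth of the objective [7, 8] and approximate sharpness [9, 10]. For sparse recovery, a common condition number for error and cost was identified in [11].

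If $\phi(x^\dagger)$ is known, the count $\delta^{\theta-1}$ follows from such restart arguments. The difficulty is the a-posteriori choice. Before admitting a larger penalty, one has to establish that no element with smaller penalty explains the data. This calls for a lower bound on $F$, accurate to order $\delta^2$, on a set whose diameter is of order one.

Lower bounds of this kind drive level-set methods [12, 13]. They are usually obtained from duality gaps, averaged linearizations or small gradients [14–17]. Inserting the accuracy $\delta^2$ into the known estimates gives the following counts when $M=O(t^\theta)$, ignoring logarithms and the dependence of constants on $\alpha$.

| Source of the lower bound | Guaranteed number of steps |
|---|---|
| Gap at the iterates of monotone FISTA [1] | $\delta^{-2}$ |
| Averaged certificate of an accelerated method, cf. [13, 15] | $\delta^{-1}$ |
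| Small gradient under a Hölder error bound [17] | $\delta^{-2(1-\theta)/(2-\theta)}$ |
| This paper (no logarithm) | $\delta^{-(1-\theta)}$ |

To our knowledge, the last order has not previously been reached with a guaranteed stopping rule in this generality.

Section 2 states the assumptions. Section 3 contains the main new construction. An accelerated method provides an affine minorant of $F$ whose slope is small, but not small enough. We cancel this slope using minorants from linearly tilted problems. Each correction divides the slope by four and may be computed less accurately than the previous one. Under Hölder stability, the costs of the corrections therefore decay geometrically.

Section 4 turns these estimates into discrepancy principles. The first retains the two tests of [1].

### Parameter Adaptation

We use the level $\rho$ of the constraint $\phi\le\rho$ as the parameter. It is increased only when the exact discrepancy at the present level is proved to exceed $\delta$.

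### Stopping Criterion

The iteration ends when the residual of the current point is at most $\tau\delta$.

Section 5 derives rates for error and cost, Section 6 proves the lower bound, and Section 7 collects the remaining questions.

## 2. Basic Assumptions

**Assumption 2.1.**

(i) *The operator satisfies $\|A\|\le1$.*

(ii) *The penalty $\phi:X\to[0,\infty]$ is convex and lower semi-continuous, $\phi(0)=0$, and $\phi(x)\ge\|x\|^p$ for a known $p\ge1$.*

(iii) *We have $\rho^\dagger:=\phi(x^\dagger)<\infty$ and $\|Ax^\dagger-y^\delta\|\le\delta$ with known $\delta>0$.*

Known constants in (i) and (ii) can be removed by scaling.

**Assumption 2.2.** *The orthogonal projections onto $K_\rho=\{\phi\le\rho\}$ can be evaluated exactly.*

For weighted $\ell^p$-penalties, such a projection is a shrinkage step whose parameter solves a scalar equation; see [18] for $p=1$. It does not involve $A$.

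The *cost* $N(\delta)$ is the number of applications of $A$ or $A^*$. Our methods use at most $N(\delta)$ projections and store a fixed number of vectors.

Fix $\tau>1$. If $\|y^\delta\|\le\tau\delta$, we return $x=0$, which satisfies (1). From now on let $\|y^\delta\|>\tau\delta$. Then
$$((\tau-1)\delta)^p\le\rho^\dagger,\qquad \|y^\delta\|\le(\rho^\dagger)^{1/p}+\delta. \tag{4}$$
We abbreviate
$$L=\log_2\big(4+(\rho^\dagger)^{1/p}/\delta\big).$$

The exact discrepancy at level $\rho\ge0$ is
$$d(\rho)=\min_{x\in K_\rho}\|Ax-y^\delta\|.$$
The minimum exists by weak compactness. The function $d$ is convex and non-increasing, $d(0)=\|y^\delta\|$, and
$$d(\rho)>\delta\quad\Longrightarrow\quad\rho<\rho^\dagger. \tag{5}$$

The moduli (2) and (3) are non-decreasing. Contracting towards $0$ and $x^\dagger$, respectively, shows that
$$M(\lambda t,\lambda\rho)\le\lambda M(t,\rho),\qquad \omega(\lambda t)\le\lambda\omega(t)\qquad(\lambda\ge1). \tag{6}$$
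In particular, $M(t,\rho)/t$ and $\omega(t)/t$ are non-increasing in $t$.

Our minimization algorithm is FISTA. The next lemma is the estimate of Beck and Teboulle [19], stated for an arbitrary comparison point.

**Lemma 2.3.** *Let $f:X\to\mathbb R$ be convex with $1$-Lipschitz gradient, let $K$ be closed and convex, $z\in K$, and $k\in\mathbb N$. With $2k$ gradient evaluations and projections one obtains a pair $(z^+,s)=\mathcal P_k(f,K,z)$ with $z^+\in K$ and*
$$f(x)\ge f(z^+)+\langle s,x-z\rangle\quad(x\in K),\qquad \tfrac12k^2\|s\|^2\le f(z)-f(z^+). \tag{7}$$

*Proof.* Set $x_0=v_0=z$ and $a_0=0$. For $i=1,\dots,2k$, let $a_i=(1+\sqrt{1+4a_{i-1}^2})/2$ and
$$u_i=(1-a_i^{-1})x_{i-1}+a_i^{-1}v_{i-1},\qquad x_i=P_K(u_i-\nabla f(u_i)),\qquad v_i=x_{i-1}+a_i(x_i-x_{i-1}).$$
The projected gradient step satisfies
$$f(x_i)\le f(x')+\tfrac12\|x'-u_i\|^2-\tfrac12\|x'-x_i\|^2\qquad(x'\in K).$$
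Given $x\in K$, insert $x'=(1-a_i^{-1})x_{i-1}+a_i^{-1}x$. Convexity and $a_i^2-a_i=a_{i-1}^2$ give
$$a_i^2(f(x_i)-f(x))+\tfrac12\|x-v_i\|^2\le a_{i-1}^2(f(x_{i-1})-f(x))+\tfrac12\|x-v_{i-1}\|^2 .$$
Put $z^+=x_{2k}$ and $s=(z-v_{2k})/a_{2k}^2$. Telescoping yields
$$f(x)\ge f(z^+)+\langle s,x-z\rangle+\tfrac12a_{2k}^2\|s\|^2 .$$
This contains the first claim. The second follows with $x=z$, because $a_{2k}\ge k$. $\square$

## 3. Discrepancy Estimates

In this section $F$ may be any convex function on $X$ with $1$-Lipschitz gradient. Let $K$ be closed and convex, with a known bound $R$ on its diameter, and put $F_*=\min_KF$. We are given $z\in K$ and $\varepsilon>0$ with
$$F(z)-F_*\le\varepsilon^2. \tag{8}$$
We want a point for which (8) is guaranteed with $\varepsilon/2$ in place of $\varepsilon$. The work will be expressed through
$$D(t)=\sup\{\|x-z\|:\ x\in K,\ F(x)\le F(z)+t^2\},$$
which the algorithm does not know.

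We first observe that a small sublevel set prevents a tilt from lowering the minimum by much.

**Lemma 3.1.** *If $t\ge\varepsilon$ and $b\in X$ satisfies $\|b\|D(t)\le t^2$, then*
$$F(x)+\langle b,x-z\rangle\ge F(z)-2t^2\qquad(x\in K).$$

*Proof.* If $F(x)\le F(z)+t^2$, then $|\langle b,x-z\rangle|\le t^2$, and (8) gives the claim.

Otherwise let $\mu=t^2/(F(x)-F(z))\in(0,1)$. By convexity, $F(z+\mu(x-z))\le F(z)+t^2$, so $\mu\|x-z\|\le D(t)$. Hence
$$|\langle b,x-z\rangle|\le t^2/\mu=F(x)-F(z).\qquad\square$$

**Definition 3.2** (Slope correction). Let $g\ne0$ and $t\ge\varepsilon$. For $k=1,2,4,\dots$ compute
$$b=\frac tk\,\frac g{\|g\|},\qquad f=F+\langle b,\cdot-z\rangle,\qquad (u,s)=\mathcal P_{8k}(f,K,z).$$
Accept the first $k$ for which $f(u)\ge F(z)-2t^2$, and return
$$g^+=\frac{\nu}{1+\nu}\,s,\qquad \nu=\frac{k\|g\|}{t}.$$

**Lemma 3.3.** *A value $k\le1+2D(t)/t$ is accepted, and $\|g^+\|\le\|g\|/4$. Moreover, if $\ell\in\mathbb R$ and*
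$$F(x)\ge\ell+\langle g,x-z\rangle\qquad(x\in K), \tag{9}$$
*then*
$$F(x)\ge\ell-2kt\|g\|+\langle g^+,x-z\rangle\qquad(x\in K). \tag{10}$$

*Proof.* By Lemma 3.1, every $k\ge D(t)/t$ passes the test. This gives the bound on $k$.

For the accepted value, (7) implies $32k^2\|s\|^2\le2t^2$. Thus $\|s\|\le t/(4k)$, and $\|g^+\|\le\nu\|s\|\le\|g\|/4$.

Taking $x=z$ in (9) shows $\ell\le F(z)$. The first part of (7) and the acceptance test therefore give
$$F(x)\ge\ell-2t^2+\langle s-b,x-z\rangle\qquad(x\in K).$$
Multiply this by $\nu$, add (9), and divide by $1+\nu$. Since $\nu b=g$, the resulting slope is $g^+$. The constant term is $\ell-2\nu t^2/(1+\nu)\ge\ell-2kt\|g\|$. $\square$

The loss in (10) is proportional to $t\|g\|$. Since each correction divides $\|g\|$ by four, we can afford to double $t$ each time.

**Definition 3.4** (Certified improvement). Let $J$ be the smallest non-negative integer with $4^J\ge R/\varepsilon$. For $B=1,2,4,\dots$ perform the following round.

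1. Compute $(z^+,g_0)=\mathcal P_{32B}(F,K,z)$.
2. For $j=0,\dots,J-1$, apply Definition 3.2 to $g_j$ with $t=2^j\varepsilon$. Denote the result by $g_{j+1}$ and the accepted value by $k_j$. If $g_j=0$, omit the remaining corrections.
3. Abandon the round as soon as the next trial value $k$ would satisfy $k_0+\dots+k_{j-1}+k>B$.

The point $z^+$ of the first completed round is denoted by $\mathcal I(z,\varepsilon,K)$.

**Theorem 3.5.** *Under (8), the procedure terminates, and $z^+=\mathcal I(z,\varepsilon,K)$ satisfies*
$$F(z^+)\le F(z),\qquad F(z^+)-F_*\le\varepsilon^2/4 .$$
*With an absolute constant $C$, the number of evaluations of $F$ and $\nabla F$ is at most*
$$C\Big(1+J+\sum_{j=0}^\infty\frac{D(2^j\varepsilon)}{2^j\varepsilon}\Big). \tag{11}$$

*Proof.* Consider a completed round. By (7) and (8), we have $F(z^+)\le F(z)$ and $\|g_0\|\le\varepsilon/(16B)$. Also, (9) holds with $\ell=F(z^+)$ and $g=g_0$.

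Lemma 3.3 gives $\|g_j\|\le4^{-j}\varepsilon/(16B)$. Since $\sum_jk_j\le B$, the total loss in the constant term is at most
$$\sum_j2k_j\,2^j\varepsilon\,\frac{4^{-j}\varepsilon}{16B}\le\frac{\varepsilon^2}{8}.$$
The final slope has norm at most $4^{-J}\varepsilon/16\le\varepsilon^2/(16R)$. Consequently,
$$F(x)\ge F(z^+)-\frac{\varepsilon^2}8-\frac{\varepsilon^2}{16}\qquad(x\in K),$$
which proves the accuracy claim.

Within one correction, the executed trial values sum to less than twice the last one. Every round, completed or not, therefore needs $O(B)$ evaluations. By Lemma 3.3, a round is completed whenever
$$B\ge\sum_{j<J}\Big(1+\frac{2D(2^j\varepsilon)}{2^j\varepsilon}\Big).$$
Summing over the geometrically increasing values of $B$ gives (11). $\square$

The construction uses no Fenchel conjugate, and $R$ enters (11) only through an additive logarithm. We record a consequence for general smooth convex problems.

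**Corollary 3.6.** *Suppose that $F(x)-F_*\ge c\|x-x_*\|^r$ on $K$ for some $x_*\in K$, $c>0$ and $r>2$. Then a point with guaranteed accuracy $F-F_*\le\eta$ can be computed with $O(\eta^{1/r-1/2})$ evaluations as $\eta\to0$, without knowledge of $c$, $r$ or $F_*$.*

*Proof.* Any $z\in K$ satisfies (8) with $\varepsilon^2=1+R\|\nabla F(z)\|$. Apply $\mathcal I$ and halve $\varepsilon$ until $\varepsilon^2\le\eta$. In each call, $D(t)\le2(2t^2/c)^{1/r}$ for $t\ge\varepsilon$. Thus (11) is $O(\varepsilon^{2/r-1})$, and these bounds sum geometrically. $\square$

This is the order that restarted methods achieve when $c$ and $r$ are known [7].

## 4. Two Regularizing Discrepancy Principles

We return to $F=\frac12\|A\cdot-y^\delta\|^2$ and require Assumptions 2.1 and 2.2 throughout. An evaluation of $F$ or $\nabla F$ costs at most two operator applications. On $K_\rho$ we use $R=2\rho^{1/p}$.

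The first rule needs the following property, which is implied by [1, Assumption 5.1].

**Assumption 4.1.** *The penalty is even, and $\phi(2x)\le Q\phi(x)$ for all $x$ and some $Q\ge2$.*

**Definition 4.2** (Rule I). Fix $\kappa\in(0,1)$. Initialize $z=0$, $\rho=((\tau-1)\delta)^p$ and $\varepsilon^2=F(0)$. Repeat:

* If $\|Az-y^\delta\|\le\tau\delta$, stop and return $x(\delta)=z$.
* Otherwise, if $F(z)-\varepsilon^2>\delta^2/2$, set $\rho\leftarrow\rho/\kappa$ and $\varepsilon^2\leftarrow F(z)$.
* Otherwise set $z\leftarrow\mathcal I(z,\varepsilon,K_\rho)$ and $\varepsilon\leftarrow\varepsilon/2$.

**Theorem 4.3.** *Under Assumptions 2.1, 2.2 and 4.1, Rule I terminates. Its output satisfies $\phi(x(\delta))\le\rho^\dagger/\kappa$ and*
$$\|x(\delta)-x^\dagger\|\le\max\{2/\kappa,\ \tau+1\}\,M(\delta,\rho^\dagger). \tag{12}$$
*With a constant depending only on $p,\tau,\kappa,Q$,*
$$N(\delta)\le C\Big(L^3+\sum_{n=0}^\infty(n+1)^2\,\frac{M(2^n\delta,\rho^\dagger)}{2^n\delta}\Big). \tag{13}$$

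*Proof.* By $F\ge0$ and Theorem 3.5, the relations $z\in K_\rho$ and
$$F(z)-\varepsilon^2\le\tfrac12d(\rho)^2\le F(z)$$
hold throughout, and $F(z)$ never increases. The level is raised only if $d(\rho)>\delta$. By (4) and (5), all visited levels are at most $\rho^\dagger/\kappa$, and there are at most $CL$ of them.

Whenever $\mathcal I$ is called,
$$F(0)\ge\varepsilon^2\ge F(z)-\tfrac12\delta^2\ge(1-\tau^{-2})F(z)\ge\tfrac12(\tau^2-1)\delta^2. \tag{14}$$
Hence there are at most $CL$ calls per level, each with $J\le CL$. In particular, the rule terminates.

By evenness and convexity, $h=(x(\delta)-x^\dagger)/2$ satisfies $\phi(h)\le\rho^\dagger/\kappa$. Also $\|Ah\|\le(\tau+1)\delta/2$. Now (6) gives (12).

The terms $1+J$ in (11) contribute at most $CL^3$ to the cost. To estimate the series, consider one call and let $t\ge\varepsilon$. If $x\in K_\rho$ and $F(x)\le F(z)+t^2$, then (14) gives $\|A(x-z)\|\le Ct$. Since $(x-z)/2\in K_\rho$, it follows that
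$$D(t)\le CM(t,\rho).$$

Put $m(t)=M(t,\rho^\dagger)/t$. For $i\ge0$, the interval $(Q^{-i-1}\rho^\dagger/\kappa,\ Q^{-i}\rho^\dagger/\kappa]$ contains at most $C$ visited levels. For each of them, $2^iK_\rho\subset K_{\rho^\dagger/\kappa}$, and therefore
$$\frac{M(t,\rho)}t\le\frac{M(2^it,\rho^\dagger/\kappa)}{2^it}\le\frac{m(2^it)}\kappa .$$
By (14), the values of $\varepsilon$ in the calls at one level, listed in increasing order, are at least $c2^l\delta$ for $l=0,1,\dots$. Here $c\in(0,1]$ depends only on $\tau$. The function $m$ is non-increasing and satisfies $m(ct)\le m(t)/c$. All series in (11) together are thus bounded by
$$C\sum_{i,l,j\ge0}m(2^{i+l+j}\delta)\le C\sum_{n\ge0}(n+1)^2m(2^n\delta).\qquad\square$$

Rule I may exceed $\rho^\dagger$ by a fixed factor. This is harmless in the worst case over $K_{\rho^\dagger}$, but it can lose the faster rates of particular solutions. The second rule ends below $\rho^\dagger$. Set
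$$\gamma=\tau^{1/3},\qquad q=1+\frac{\gamma^2-\gamma}{\tau^2},\qquad \Delta=((\gamma^3-\gamma^2)\delta)^p,\qquad t_i=\tau^i\delta .$$
Let $I\ge1$ be determined by $t_I<\|y^\delta\|\le\tau t_I$. We construct pairs $(\rho_i,z_i)$ with
$$z_i\in K_{\rho_i},\qquad t_i<d(\rho_i)\le\|Az_i-y^\delta\|\le\tau t_i. \tag{15}$$
The pair $(\rho_I,z_I)=(0,0)$ has this property.

**Definition 4.4** (Rule II). For $i=I-1,\dots,0$, write $t=t_i$ and $\rho^{(l)}=\rho_{i+1}+\Delta q^l$.

A *probe* of the index $l$ with budget $B$ starts from $z=z_{i+1}$ and $\varepsilon=\tau^2t$. It repeats
$$z\leftarrow\mathcal I(z,\varepsilon,K_{\rho^{(l)}}),\qquad\varepsilon\leftarrow\varepsilon/2$$
until $2\varepsilon^2\le(\gamma^2-1)t^2$. It is interrupted if it would exceed $B$ operator applications. With $r=\|Az-y^\delta\|$, its outcome is

* *low* if it is completed and $r>\tau t$;
* a *hit* if it is completed and $\gamma t<r\le\tau t$;
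* *high* in all other cases.

Starting with $B=1$, probe $l=1,2,4,\dots$ until the outcome is not low. If it is high, bisect over the integers between the last low index (or $0$ if there is none) and the high index. If the two ends become adjacent, double $B$ and restart this search. At the first hit, set $(\rho_i,z_i)=(\rho^{(l)},z)$ and pass to the next $i$.

Finally, return $x(\delta)=z_0$.

We first check that the grid contains a suitable level.

**Lemma 4.5.** *If (15) holds for $i+1$, there is an index $l_*$ with $1\le l_*\le CL$ and*
$$\gamma t<d(\rho^{(l_*)})\le\gamma^2t .$$
*The constant depends only on $p$ and $\tau$.*

*Proof.* Let $l_*$ be the smallest $l\ge0$ with $d(\rho^{(l)})\le\gamma^2t$. This inequality holds once $\Delta q^l\ge\rho^\dagger$, so $l_*\le CL$.

By convexity of $d$ and Assumption 2.1,
$$d(\rho_{i+1})-d(\rho^{(0)})\le d(0)-d(\Delta)\le\Delta^{1/p}\le(\gamma^3-\gamma^2)t .$$
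Since $d(\rho_{i+1})>\gamma^3t$, we have $l_*\ge1$. Using convexity once more,
$$d(\rho^{(l_*-1)})-d(\rho^{(l_*)})\le(q-1)\big(d(\rho_{i+1})-d(\rho^{(l_*-1)})\big)\le(q-1)\tau^2t=(\gamma^2-\gamma)t .$$
The claim follows from $d(\rho^{(l_*-1)})>\gamma^2t$. $\square$

**Theorem 4.6.** *Under Assumptions 2.1 and 2.2, Rule II terminates. Its output satisfies (1), and hence*
$$\|x(\delta)-x^\dagger\|\le(\tau+1)\,\omega(\delta). \tag{16}$$
*With a constant depending only on $p$ and $\tau$,*
$$N(\delta)\le C\log_2L\,\Big(L^2+\sum_{n=0}^\infty(n+1)\,\frac{\omega(2^n\delta)}{2^n\delta}\Big). \tag{17}$$

*Proof.* Assume (15) for $i+1$. Then $F(z_{i+1})\le\tau^4t^2/2$, so (8) holds at the start of every probe. By Theorem 3.5, a completed probe satisfies
$$r^2-(\gamma^2-1)t^2\le d(\rho^{(l)})^2\le r^2. \tag{18}$$
A hit therefore establishes (15) for $i$. A low outcome gives
$$d(\rho^{(l)})^2>(\gamma^6-\gamma^2+1)t^2\ge\gamma^4t^2,$$
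and thus $l<l_*$, whatever the budget. Consequently, each search uses at most $C\log_2L$ probes.

Next consider a probe with $l\le l_*$. Then $d(\rho^{(l)})>\gamma t>\delta$, so $K_{\rho^{(l)}}\subset K_{\rho^\dagger}$ by (5). Without interruption, the probe makes at most $C$ calls of $\mathcal I$. Each has $\varepsilon\ge ct$ with $c=c(\tau)>0$, as well as $F(z)\le\tau^4t^2/2$ and $J\le CL$.

For $t'\ge\varepsilon$, every point $x$ in the definition of $D(t')$, including $z$, satisfies $\phi(x)\le\rho^\dagger$ and $\|A(x-x^\dagger)\|\le Ct'$. Hence $D(t')\le C\omega(t')$. By (6) and (11), the probe costs at most
$$B_i:=C\Big(L+\sum_{j\ge0}\frac{\omega(2^jt_i)}{2^jt_i}\Big).$$

If $B\ge B_i$, every probe with $l\le l_*$ is completed, and by (18) its outcome is not high. The index $l_*$ then stays strictly between the ends of the bisection interval. These ends cannot become adjacent, so the search ends with a hit. Stage $i$ therefore costs at most $CB_i\log_2L$.

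There are $I\le CL$ stages. For each $n\ge0$, at most $C(n+1)$ pairs $(i,j)$ satisfy $2^n\le2^j\tau^i<2^{n+1}$. Since $\omega(t)/t$ is non-increasing, summation gives (17).

Finally, (15) for $i=0$ and (5) imply (1), and (6) gives (16). $\square$

**Remark 4.7** (Relation to Tikhonov minimizers). Since $\phi(0)<\rho_0$, the problem $\min_{K_{\rho_0}}F$ has a Lagrange multiplier $\alpha$. It is positive because $d(\rho_0)>\delta$. A constrained minimizer $x_\alpha$ therefore minimizes $T_\alpha$ and has $\phi(x_\alpha)=\rho_0$. By (15) and (18),
$$\delta<\|Ax_\alpha-y^\delta\|\le\tau\delta,\qquad T_\alpha(x(\delta))-\min T_\alpha\le\tfrac12(\gamma^2-1)\delta^2 .$$
Rule II thus returns an approximate Tikhonov minimizer for a parameter that obeys the exact discrepancy principle.

**Remark 4.8** (Convergence without rates). Let $x^\dagger$ be a $\phi$-minimizing solution. By (1), the outputs of Rule II are bounded as $\delta\to0$. Weak lower semi-continuity shows that all their weak accumulation points are $\phi$-minimizing solutions, and that $\phi(x(\delta))\to\phi(x^\dagger)$.

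## 5. Convergence Rates and Cost

Both moduli are bounded by $2(\rho^\dagger)^{1/p}$. Splitting the series in (13) and (17) at $n=L$ and using (6), we obtain for arbitrary moduli
$$N(\delta)\le CL^3\Big(1+\frac{M(\delta,\rho^\dagger)}\delta\Big)\qquad\text{and}\qquad N(\delta)\le CL^2\log_2L\,\Big(1+\frac{\omega(\delta)}\delta\Big) \tag{19}$$
for Rules I and II, respectively. For Hölder moduli the series are of the order of their first terms.

**Corollary 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\theta<1$.*

(i) *If Assumption 4.1 holds and $M(t,\rho^\dagger)\le Ht^\theta$ for $t\ge\delta$, then Rule I satisfies*
$$\|x(\delta)-x^\dagger\|\le CH\delta^\theta,\qquad N(\delta)\le C(H\delta^{\theta-1}+L^3).$$

(ii) *If $\omega(t)\le Ht^\theta$ for $t\ge\delta$, then Rule II satisfies*
$$\|x(\delta)-x^\dagger\|\le CH\delta^\theta,\qquad N(\delta)\le C(H\delta^{\theta-1}+L^2)\log_2L .$$

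*The constants depend only on $\theta$ and the parameters listed in Theorems 4.3 and 4.6.*

*Proof.* Insert the hypotheses into these theorems and use $\sum_n(n+1)^22^{-n(1-\theta)}<\infty$. $\square$

**Example 5.2** (Besov penalties). As in [20] and [1, Example 5.6], let $X$ be the space of wavelet coefficients and
$$\phi(x)=\sum_\lambda2^{\zeta p|\lambda|}|x_\lambda|^p,\qquad1\le p\le2,\quad\zeta>0 .$$
Write $\|x\|_\sigma^2=\sum_\lambda2^{2\sigma|\lambda|}x_\lambda^2$. Besides $\|A\|\le1$, assume only the one-sided estimate $\|Ax\|\ge c\|x\|_{-\eta}$ with $\eta>0$.

Interpolation and $\|x\|_\zeta\le\phi(x)^{1/p}$ give $M(t,\rho^\dagger)=O(t^{\zeta/(\zeta+\eta)})$. Rule I attains the error $O(\delta^{\zeta/(\zeta+\eta)})$ of [1] at the cost $O(\delta^{-\eta/(\zeta+\eta)})$.

**Example 5.3** (Smoother solutions). In the same setting, let $p=2$ and $\|x^\dagger\|_{\zeta'}<\infty$ with $\zeta<\zeta'\le2\zeta+\eta$. If $\phi(x^\dagger+h)\le\phi(x^\dagger)$, then
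$$\|h\|_\zeta^2\le2\|x^\dagger\|_{\zeta'}\|h\|_{2\zeta-\zeta'} .$$
For $\|Ah\|\le t$, the usual interpolation between the indices $-\eta$ and $\zeta$ gives first $\|h\|_\zeta=O(t^{(\zeta'-\zeta)/(\zeta'+\eta)})$ and then $\omega(t)=O(t^{\zeta'/(\zeta'+\eta)})$. Rule II benefits from the additional smoothness in both error and cost, without knowing $\zeta'$.

**Example 5.4** (Variational source conditions and sparsity). Suppose that
$$c\|x-x^\dagger\|^a\le\phi(x)-\phi(x^\dagger)+C\|A(x-x^\dagger)\|^b,\qquad0<b\le a,$$
for all $x\in K_{\rho^\dagger}$ with $\|A(x-x^\dagger)\|$ sufficiently small. Then $\omega(t)=O(t^{b/a})$.

For weighted $\ell^p$-penalties with $1\le p<2$, this inequality holds with $a=p$ and $b=1$ under the conditions of [21]. These are that $x^\dagger$ is sparse, that $\partial\phi(x^\dagger)$ meets the range of $A^*$, and that $A$ is injective on finitely supported sequences. For $p>1$, Rule II then has error $O(\delta^{1/p})$ and cost $O(\delta^{1/p-1}\log\log(1/\delta))$. For $p=1$ the error is $O(\delta)$, and (19) gives the cost $O(\log^2(1/\delta)\log\log(1/\delta))$.

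## 6. A Lower Bound for the Cost

Let $X=Y=\ell^2(\mathbb N)$ and
$$\phi(x)=\sum_jw_j|x_j|^p,\qquad 1\le p\le2,\qquad w_j\ge1,\qquad w_j\asymp j^{pa},\quad a>0 .$$
Put $\beta=a+1/p-1/2$. For the Besov space $B^s_{p,p}$ on a bounded domain, $\beta$ is $s$ divided by the space dimension. Let $\mathcal A(\theta,H)$ be the class of compact injective operators with $\|A\|\le1$ and $M(t,1)\le Ht^\theta$ for all $t>0$.

We consider all deterministic algorithms that access $A$ only through adaptively chosen products with $A$ or $A^*$. They may know $\phi$, $\delta$, $\theta$, $H$ and the bound $\phi(x^\dagger)\le1$. Their other computations are free.

**Theorem 6.1.** *Let $\beta/(1+\beta)\le\theta<1$. There is $H>0$ such that for every $C_1>0$ there are $c,\delta_0>0$ with the following property. Let $\delta<\delta_0$, and suppose that an algorithm has error at most $C_1\delta^\theta$ for all $A\in\mathcal A(\theta,H)$, all $\phi(x^\dagger)\le1$ and data $y^\delta=Ax^\dagger$. Then it uses at least $c\delta^{\theta-1}$ products on one of these problems.*

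The proof places Nemirovsky's adversarial construction [3] inside a Kashin subspace. Kashin's theorem [22] provides an absolute constant $c_0>0$ and, for every even $m$, a subspace $E\subset\mathbb R^m$ of dimension $m/2$ with
$$\|h\|_{\ell^1}\ge c_0\sqrt m\,\|h\|\qquad(h\in E). \tag{20}$$

*Proof.* Let $m$ be large and even. Let $Z\cong\mathbb R^m$ be spanned by the coordinates $m<j\le2m$, and choose $E\subset Z$ as in (20). Put $\sigma=m^{-\beta}$. For $h\in Z$, Hölder's inequality gives
$$\phi(h)^{1/p}\le C\|h\|/\sigma,\qquad \|h\|_{\ell^1}\le C\sqrt m\,\sigma\,\phi(h)^{1/p}. \tag{21}$$
Set $n=2\lfloor\sigma^{1-1/\theta}/8\rfloor$. The condition on $\theta$ ensures $n\le m/4$.

*The operators.* Given orthonormal $v_1,\dots,v_n\in E$ with span $V$, set $v_{n+1}=0$ and
$$Av_i=\tfrac12(v_i-v_{i+1}).$$
Let $A$ be the identity on $Z\ominus V$. On $Z^\perp$, let it multiply the $j$-th coordinate by $j^{-a(1-\theta)/\theta}$. Then $A$ is compact and injective, $\|A\|\le1$, and $\|(A|_V)^{-1}\|\le2n$.

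Let $\phi(h)\le1$ and $\|Ah\|\le t\le1$. Decompose $h=h_1+h_2+h_3$ along $V$, $Z\ominus V$ and $Z^\perp$. Then $\|h_2\|\le t$, and Hölder's inequality yields
$$\|h_3\|\le\|Ah_3\|^\theta\Big(\sum_jj^{2a}h(j)^2\Big)^{(1-\theta)/2}\le Ct^\theta,$$
where $h(j)$ is the $j$-th coordinate of $h$. Moreover, $\|h_1\|\le2nt$, while (20) and (21) give
$$c_0\sqrt m\,\|h_1\|\le\|h_1+h_2\|_{\ell^1}+\|h_2\|_{\ell^1}\le C\sqrt m\,(\sigma+t).$$
Since $\min\{nt,\sigma\}\le(nt)^\theta\sigma^{1-\theta}\le t^\theta$, we conclude that $\|h\|\le Ht^\theta$. For $t>1$ this follows from $\|h\|\le1$, taking $H\ge1$. Thus $A\in\mathcal A(\theta,H)$, with $H$ independent of $m$ and of the vectors $v_i$.

*The solutions.* By (21), there is a fixed $c_1>0$ such that
$$x^\dagger=\frac{c_1\sigma}{\sqrt n}\sum_{i=1}^nv_i$$
satisfies $\phi(x^\dagger)\le1$. The data $Ax^\dagger=c_1\sigma v_1/(2\sqrt n)$ depend only on $v_1$.

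*The adversary.* Fix a unit vector $v_1\in E$. When the algorithm submits its $i$-th vector $u_i$, choose a unit vector $v_{i+1}\in E$ orthogonal to $v_1,\dots,v_i$ and $u_1,\dots,u_i$. All later vectors $v_j$ will also be orthogonal to $u_i$. Hence $Au_i$ and $A^*u_i$ are determined by $v_1,\dots,v_{i+1}$, and the query can be answered consistently.

Continue until the algorithm stops or has made $n/2$ queries. Then complete the orthonormal system orthogonally to all these queries and, if the algorithm has stopped, to its output $\hat x$. This is possible because $\dim E\ge2n$.

If fewer than $n/2$ queries were made, then $\hat x$ is orthogonal to at least $n/2$ of the vectors $v_i$, so
$$\|\hat x-x^\dagger\|\ge c_1\sigma/\sqrt2 .$$
Choose $m$ as the largest even integer with $c_1m^{-\beta}/\sqrt2>C_1\delta^\theta$. The assumed error bound then forces at least $n/2$ queries. For small $\delta$ we have $\sigma\asymp\delta^\theta$, and therefore $n\asymp\delta^{\theta-1}$. $\square$

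**Corollary 6.2.** *For the penalties and exponents of Theorem 6.1, and sufficiently large $C_1$, the deterministic worst-case cost of attaining the error $C_1\delta^\theta$ over $A\in\mathcal A(\theta,H)$, $\phi(x^\dagger)\le1$ and noise level $\delta$ is of exact order $\delta^{\theta-1}$. Rule I attains this order.*

*Proof.* Combine Theorem 6.1 with Corollary 5.1(i). $\square$

For $p=2$ and sufficiently small $a$, any given $\theta\in(0,1)$ is covered. The exponent in Corollary 5.1 therefore cannot be improved in general for any $\theta$. Since $\omega(t)\le2M(t,\rho^\dagger)$ for even penalties, this applies to both parts of that corollary. Theorem 6.1 makes no claim for $\theta<\beta/(1+\beta)$, or for narrower operator classes in which a preconditioner is known.

## 7. Conclusions

For even doubling penalties under Assumptions 2.1 and 2.2, a Hölder stability estimate with exponent $\theta<1$ yields both the error $\delta^\theta$ and the cost $\delta^{\theta-1}$ of a discrepancy principle with guaranteed decisions. On the classes of Section 6, choosing the parameter a posteriori and verifying the choice costs only a constant factor more than the best deterministic method that is given the a-priori bounds. The reason is that distant competitors can be excluded by calculations at larger noise levels, where minimization is cheaper.

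We do not know whether the factor $\log\log(1/\delta)$ in Rule II is necessary, and the logarithmic powers in (19) have not been optimized. The analysis assumes exact projections, which is a real restriction for penalties such as total variation. The constants were chosen to keep the proofs short, and we have not tested the methods numerically.
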